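# Common Lyapunov LMI Conditions for Robust Fixed-Order Controller Design: A Short Sufficiency Proof on Low and High Frequency Ranges, and Counterexamples to the Claimed Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. (arXiv:2006.03462) state that five linear matrix inequalities (LMIs) are necessary and sufficient for a fixed-order controller to stabilize a single-input-single-output interval plant and to bound its two sensitivity functions on prescribed frequency ranges. That statement is false, and this paper determines which of its implications hold. The stability LMI is sufficient, and the performance LMIs are sufficient on low and high frequency ranges. Both facts are proved in a few lines by evaluating one quadratic inequality at suitable vectors, without the Kalman-Yakubovich-Popov (KYP) lemma. On a middle range, a first-order example satisfies all five LMIs and violates both bounds. A second-order example shows that none of the conditions is necessary, whichever central polynomial is chosen. Finally, a modified LMI is proved sufficient on all three kinds of range. For a stable loop without uncertainty, and with a free choice of central polynomial, it characterizes the peak gain on the range exactly.

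## I. Introduction

Fixed-order controller design is difficult because the stabilizing controllers of a given order need not form a convex set [3]. A standard remedy is to fix a Hurwitz *central polynomial* and to require strict positive realness (SPRness) of the closed-loop polynomial divided by it [4], [5]. Khatibi and Karimi [6] obtained $H_\infty$ bounds by requiring two transfer functions to be SPR with a common Lyapunov matrix (CL-SPR). The underlying link between SPRness and common Lyapunov functions was treated through the KYP lemma by Shorten and Narendra [7], whose theorem was reproved through moment theory by King and Nathanson [8]. For uncertain plants, the conditions in [5], [6] are presented as inner approximations. Indeed, in degree ten and above, a Hurwitz interval family may have no common SPR numerator of the same degree [9].

A second difficulty is that performance is usually required on only part of the frequency axis. The generalized KYP (GKYP) lemma [10] handles such requirements, and in [2] it was combined with diagonal scalings to avoid enumerating the vertices of an interval plant. Ma, Zhu, Li, Wang, de Silva and Lee [1] then brought CL-SPRness into this setting. Their main result, [1, Theorems 2 and 3], asserts that each robust sensitivity bound is equivalent to a pair of LMIs. The argument uses a scaling lemma, a Cayley transform, the GKYP lemma, and a finite frequency extension of results from [6]. That extension is asserted without proof.

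**The main result of [1] cannot be proved at full strength, because it is false in both directions.** This work gives a short proof of each implication that holds and a counterexample to each that does not:

| Claim in [1] | LMIs imply specification | Specification implies LMIs |
|---|---|---|
| Stability | true (Theorem 1) | false (Example 2) |
| Performance, low or high range | true (Theorem 2) | false (Example 2) |
| Performance, middle range | false (Example 1) | false (Example 2) |

The proofs of Theorems 1 and 2 replace the chain of lemmas above by a Schur complement, the inequality $2|z_1z_2|\le r|z_1|^2+r^{-1}|z_2|^2$, and one choice of phase. Theorem 3 repairs sufficiency on middle ranges. Theorem 4 recovers an equivalence for a stable loop without uncertainty when the central polynomial is free. Only Theorem 4 uses the GKYP lemma.

The ingredients have precedents. Writing KYP inequalities in polynomial coefficients is standard [4], [11]. The scaling estimate is the easy half of Petersen's lemma [12], and Theorem 1 is the sufficiency half of a statement in [2]. The choice of phase is the rank-two case of the decomposition of Sturm and Zhang [13]. The repair adapts the convex condition of Rantzer and Megretski [14] and the scalar multiplier of Henrion [15].

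Section II sets out the specifications and the LMIs. Sections III and IV treat stability and performance. Section V contains the counterexamples, and Section VI concludes.

**Notations:** $M^T$ and $M^*$ are the transpose and conjugate transpose of $M$, a bar denotes complex conjugation, and $\otimes$ is the Kronecker product. Matrix inequalities refer to Hermitian forms. A polynomial is Hurwitz if all its roots have negative real part.

## II. Problem Statement

The plant $b/a$ and the controller $y/x$ are given by the real polynomials

$$
\begin{aligned}
a&=s^n+a_1s^{n-1}+\dots+a_n, & b&=b_1s^{n-1}+\dots+b_n,\\
x&=s^m+x_1s^{m-1}+\dots+x_m, & y&=y_0s^m+\dots+y_m .
\end{aligned}\tag{1}
$$

The admissible plants have $a_i=a_i^c+a_i^d\delta_{ai}$ and $b_i=b_i^c+b_i^d\delta_{bi}$, where $\delta_{ai},\delta_{bi}\in[-1,1]$. The nonnegative deviations form the rows $a_d=[a_1^d\ \cdots\ a_n^d]$ and $b_d=[b_1^d\ \cdots\ b_n^d]$. A superscript $c$ marks the nominal value of a polynomial.

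The closed-loop polynomial $\chi=ax+by$ is monic of degree $N=n+m$. Robust stability means that $\chi$ is Hurwitz for every admissible plant. The sensitivity functions are $S=ax/\chi$ and $T=by/\chi$. To treat them together, put $h=ax$ for $S$ and $h=by$ for $T$. Given $\rho>0$ and a frequency range $\Omega$, robust performance means that

$$
|h(j\omega)|<\rho\,|\chi(j\omega)|\quad\text{for all }\omega\in\Omega\text{ and all admissible plants.}\tag{2}
$$

Fix a central polynomial $d=\sum_k d_ks^k$, that is, a real monic Hurwitz polynomial of degree $N$. For $f=\sum_{k=0}^N f_ks^k$, let $(A,B,C_f,D_f)$ be the controllable canonical realization of $f/d$. Thus $A$ has first row $-[d_{N-1}\ \cdots\ d_0]$, ones on the subdiagonal and zeros elsewhere, and

$$
B=[1\ 0\ \cdots\ 0]^T,\qquad C_f=[f_k-f_Nd_k]_{k=N-1,\dots,0},\qquad D_f=f_N .
$$

Let $X,Y\in\mathbb R^{n\times N}$ be the Toeplitz matrices whose rows $X_i,Y_i$ list the coefficients of $s^{n-i}x$ and $s^{n-i}y$, from $s^{N-1}$ down to $s^0$.

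Each of the five LMIs in [1] has the form

$$
\mathcal L(\alpha,\beta):\qquad
\begin{bmatrix}
\Gamma(\alpha,\beta)&[X\ \ 0]^T&[Y\ \ 0]^T\\
[X\ \ 0]&-R_a&0\\
[Y\ \ 0]&0&-R_b
\end{bmatrix}<0 .\tag{3}
$$

Here $\alpha,\beta$ are real, $R_a,R_b>0$ are diagonal, and

$$
\Gamma(\alpha,\beta)=
\begin{bmatrix}A&B\\I&0\end{bmatrix}^T\Xi\begin{bmatrix}A&B\\I&0\end{bmatrix}
-\begin{bmatrix}0&C_f^T\\C_f&2D_f-\alpha^2a_dR_aa_d^T-\beta^2b_dR_bb_d^T\end{bmatrix},\tag{4}
$$

with $f=\alpha a^cx+\beta b^cy$ and a Hermitian matrix $\Xi$ specified below. The problem is to decide what these LMIs say about the specifications.

## III. Certification of the Robust Stability Specification

A change of variables removes the realization. For $w=(w_N,\dots,w_0)^T\in\mathbb C^{N+1}$ and $\deg f\le N$, write

$$
f[w]=\sum_{k=0}^N f_kw_k .
$$

The vector $v(s)=(s^N,\dots,s,1)^T$ then satisfies $f[v(s)]=f(s)$. Put

$$
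\xi=(w_{N-1},\dots,w_0)^T,\qquad \xi'=(w_N,\dots,w_1)^T,\qquad u=d[w].
$$

Since $d$ is monic, the map $w\mapsto(\xi,u)$ is invertible. The definitions give

$$
A\xi+Bu=\xi',\qquad C_f\xi+D_fu=f[w].\tag{5}
$$

Define $W(w)=\begin{bmatrix}\xi'\\ \xi\end{bmatrix}^*\Xi\begin{bmatrix}\xi'\\ \xi\end{bmatrix}$ and, for $u_a,u_b\in\mathbb C$,

$$
\begin{aligned}
F(w,u_a,u_b)={}&W(w)-2\operatorname{Re}\big(\bar u_a(a^cx)[w]+\bar u_b(b^cy)[w]\big)\\
&+\xi^*(X^TR_a^{-1}X+Y^TR_b^{-1}Y)\xi+|u_a|^2a_dR_aa_d^T+|u_b|^2b_dR_bb_d^T .
\end{aligned}\tag{6}
$$

By (5) and a Schur complement, $\mathcal L(\alpha,\beta)$ says exactly that $F(w,\alpha u,\beta u)<0$ for all $w\ne0$.

**Lemma 1.** For every admissible plant, and even for complex $\delta_{ai},\delta_{bi}$ of modulus at most one,

$$
F(w,u_a,u_b)\ge W(w)-2\operatorname{Re}\big(\bar u_a(ax)[w]+\bar u_b(by)[w]\big).\tag{7}
$$

Consequently, for all these plants, $\mathcal L(\alpha,\beta)$ implies

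$$
W(w)<2\operatorname{Re}\Big(\overline{d[w]}\,(\alpha ax+\beta by)[w]\Big)\qquad(w\ne0).\tag{8}
$$

**Proof of Lemma 1:** We have $(ax)[w]-(a^cx)[w]=\sum_i a_i^d\delta_{ai}X_i\xi$. If $r_i$ is the $i$th diagonal entry of $R_a$, then

$$
2\,|\bar u_aa_i^d\delta_{ai}X_i\xi|\le r_i(a_i^d)^2|u_a|^2+r_i^{-1}|X_i\xi|^2 .
$$

Summing these inequalities and their counterparts for $b$ gives (7). ∎

The stability condition of [1, Theorem 1] is $\mathcal L(1,1)$ with

$$
\Xi=\Phi\otimes P,\qquad \Phi=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P=P^*>0 .
$$

**Theorem 1.** If this LMI is feasible, the closed loop is robustly stable.

**Proof of Theorem 1:** Let $\chi(s)=0$ and take $w=v(s)$, so that $\xi'=s\xi$ and $\xi\ne0$. Then (8) reads $2\operatorname{Re}(s)\,\xi^*P\xi<0$. Hence $\operatorname{Re}s<0$. ∎

## IV. Certification of Finite Frequency Robust Performance Specifications

In this section $\Xi=\Phi\otimes P+\Psi\otimes Q$, where $P$ and $Q$ are Hermitian and $Q>0$. Table I gives $\Psi$, with $\omega_c=(\omega_l+\omega_h)/2$.

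**Table I. Frequency ranges**

| Range | $\Omega$ | $\Psi$ | $\psi(\omega)$ |
|---|---|---|---|
| low | $(0,\omega_l)$ | $\begin{bmatrix}-1&0\\0&\omega_l^2\end{bmatrix}$ | $\omega_l^2-\omega^2$ |
| middle | $(\omega_l,\omega_h)$ | $\begin{bmatrix}-1&j\omega_c\\-j\omega_c&-\omega_l\omega_h\end{bmatrix}$ | $(\omega-\omega_l)(\omega_h-\omega)$ |
| high | $(\omega_h,\infty)$ | $\begin{bmatrix}1&0\\0&-\omega_h^2\end{bmatrix}$ | $\omega^2-\omega_h^2$ |

At $w=v(j\omega)$ we have $\xi'=j\omega\xi$, so the term in $P$ vanishes and

$$
W(v(j\omega))=\psi(\omega)\,\xi^*Q\xi .\tag{9}
$$

This is nonnegative on $\Omega$.

The performance condition of [1, Theorems 2 and 3] is the pair of LMIs

$$
\mathcal L(1\pm\rho^{-1},\,1)\ \text{ for }S,\qquad \mathcal L(1,\,1\pm\rho^{-1})\ \text{ for }T.\tag{10}
$$

The two members of a pair share $(P,Q)$, and each has its own $R_a,R_b$. By Lemma 1, the pair implies

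$$
W(w)<2\operatorname{Re}\Big(\overline{d[w]}\,\big(\chi[w]\pm\rho^{-1}h[w]\big)\Big)\qquad(w\ne0).\tag{11}
$$

**Theorem 2.** Let $\Omega$ be a low or high range. If the pair (10) is feasible, then (2) holds.

**Proof of Theorem 2:** Fix an admissible plant and $\omega\in\Omega$, and let $v=v(j\omega)$. Since $\bar v=v(-j\omega)$ and $\psi$ is even, (9) gives $W(v)\ge0$ and $W(\bar v)\ge0$. Write $e^{j\theta}v=p+jq$ with real vectors $p,q$. By the parallelogram law,

$$
W(p)+W(q)=\tfrac12\big(W(v)+W(\bar v)\big)\ge0 .
$$

Increasing $\theta$ by $\pi/2$ replaces $(p,q)$ by $(-q,p)$, and so reverses the sign of $W(p)-W(q)$. By continuity, some $\theta$ gives $W(p)=W(q)\ge0$.

At least one of $p,q$ is nonzero. For each nonzero $w\in\{p,q\}$, all numbers in (11) are real, so both $\chi[w]+\rho^{-1}h[w]$ and $\chi[w]-\rho^{-1}h[w]$ are nonzero with the sign of $d[w]$. Their product is positive, that is, $h[w]^2<\rho^2\chi[w]^2$. Adding gives

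$$
|h(j\omega)|^2=h[p]^2+h[q]^2<\rho^2\big(\chi[p]^2+\chi[q]^2\big)=\rho^2|\chi(j\omega)|^2 .\qquad∎
$$

**Remark 1.** With $Q=0$, the same proof applies at every real $\omega$. It therefore also proves the full frequency implication from CL-SPRness to a gain bound, on which [6] rests.

On a middle range $\psi$ is not even, and Example 1 below shows that the conclusion fails. The remedy is to let the sign in (11) range over the unit circle. Introduce $\eta\in\mathbb C$, and put

$$
(u_a,u_b)=(u+\eta/\rho,\ u)\ \text{ for }S,\qquad (u_a,u_b)=(u,\ u+\eta/\rho)\ \text{ for }T.
$$

With one further decision variable $\lambda\in\mathbb R$, require

$$
F(w,u_a,u_b)+\lambda\big(|u|^2-|\eta|^2\big)<0\qquad\text{for all }(w,\eta)\ne0 .\tag{12}
$$

This is a single LMI in the controller coefficients and $P,Q,R_a,R_b,\lambda$. Explicitly, in (3) append a zero column to $[X\ \ 0]$ and $[Y\ \ 0]$, and replace $\Gamma$ by

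$$
\begin{bmatrix}\Gamma(1,1)+\operatorname{diag}\{0,\dots,0,\lambda\}&g^T\\ g&\rho^{-2}r-\lambda\end{bmatrix},
\qquad g=\rho^{-1}\begin{bmatrix}-C_{h^c}&r-D_{h^c}\end{bmatrix}.
$$

Here $r=a_dR_aa_d^T$ for $S$, and $r=b_dR_bb_d^T$ for $T$. Setting $\eta=\pm u$ shows that (12) implies (10).

**Theorem 3.** Let $\Omega$ be any range in Table I. If (12) is feasible, then (2) holds.

**Proof of Theorem 3:** Fix an admissible plant and $\omega\in\Omega$, and take $w=v(j\omega)$. Choose $\eta$ with $|\eta|=|u|$ and $\bar\eta\,h(j\omega)=-|u|\,|h(j\omega)|$. Then (9), (7) and (12) give

$$
0\le W(w)<2\operatorname{Re}\big(\bar u\,\chi(j\omega)+\rho^{-1}\bar\eta\,h(j\omega)\big)\le2|u|\big(|\chi(j\omega)|-\rho^{-1}|h(j\omega)|\big).\qquad∎
$$

**Remark 2.** A valid design procedure is therefore to choose $d$ and solve three LMIs: that of Theorem 1, and (12) for each of $S$ and $T$. As in [1], no vertices are enumerated. Infeasibility does not show that the specifications are unattainable.

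An equivalence holds when the uncertainty is removed and $d$ is free.

**Theorem 4.** Fix a controller, and assume that $a_d=b_d=0$ and that $\chi$ is Hurwitz. On any range in Table I,

$$
\sup_{\omega\in\Omega}|h(j\omega)/\chi(j\omega)|<\rho
$$

if and only if (12) is feasible for some central polynomial $d$. On a low or high range, the same holds with (10) in place of (12).

**Proof of Theorem 4:** Sufficiency: the LMIs are strict, so they remain true when $\rho$ is decreased slightly. Apply Theorem 3 or Theorem 2 with the smaller value.

Necessity: we use the bounded real case of the GKYP lemma [10]. In the coordinates (5), it states that if $f$ is real, $\deg f\le N$ and $\sup_\Omega|f(j\omega)/d(j\omega)|<1$, then there are Hermitian $P$ and $Q>0$ with

$$
W(w)+|f[w]|^2-|u|^2<0\qquad(w\ne0).
$$

Apply this with $d=\chi$ and $f=h/\rho$, and take $\lambda=1$ and $R_a=R_b=tI$. As $t\to\infty$, the form in (12) tends to

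$$
\big(W(w)+|f[w]|^2-|u|^2\big)-\big|\eta+f[w]\big|^2 ,
$$

which is negative definite in $(w,\eta)$. Hence (12), and with it (10), holds for large $t$. ∎

## V. Illustrative Examples

All the examples can be checked by hand.

**Example 1 (the five LMIs are not sufficient on a middle range).** Take the plant $b_1/(s+a_1)$ with $|a_1|\le10^{-3}$ and $|b_1-1|\le10^{-3}$. Let $x=y=1$ and $d=s+1$. For both $S$ and $T$, let

$$
\rho=2/3,\qquad \Omega=(4/5,\ 5/4).
$$

Then $N=1$, $X=Y=1$, $\omega_l\omega_h=1$ and $\omega_c=41/40$. Use $R_a=R_b=100$ in all five LMIs. In each of them $\alpha^2+\beta^2\le7.25$, so the second line of (6) is

$$
0.02\,|w_0|^2+10^{-4}(\alpha^2+\beta^2)|w_1+w_0|^2\le0.03\,\|w\|^2 .
$$

For stability take $P=2$. The first line of (6) is then $-2\|w\|^2$.

For performance take $P=1$ and $Q=4$. The first line of (6) is $-w^*Mw$, where

$$
M=\begin{bmatrix}2\alpha+4&\alpha+\beta-1-4.1j\\ \alpha+\beta-1+4.1j&2\beta+4\end{bmatrix}.
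$$

If $\{\alpha,\beta\}=\{5/2,1\}$, then $\operatorname{tr}M=15$ and $\det M=30.94$. If $\{\alpha,\beta\}=\{-1/2,1\}$, then $\operatorname{tr}M=9$ and $\det M=0.94$. In all four cases $M>0$, and its smallest eigenvalue is at least $\det M/\operatorname{tr}M>0.1$.

Thus all five LMIs of [1] hold. However, the nominal plant gives $S=s/(s+1)$ and $T=1/(s+1)$. At $\omega=1\in\Omega$,

$$
|S(j)|=|T(j)|=1/\sqrt2>2/3 .
$$

The example also refutes [1, Lemma 4]. The nominal functions $(\chi\pm\rho^{-1}ax)/d$ satisfy the GKYP inequality with a common pair $(P,Q)$, yet their quotient $(1-s/2)/(1+5s/2)$ has negative real part at $s=j$.

**Remark 3.** The failure is not special to these numbers. Suppose there is no uncertainty and $\operatorname{Re}\big((\chi\pm\rho^{-1}h)/d\big)>0$ at a point $j\omega_0$ with $\omega_0>0$. For $P=0$, $Q=tI$ and $\omega_l=\omega_h=\omega_0$, we have $W(w)=-t\|\xi'-j\omega_0\xi\|^2$. This vanishes only on multiples of $v(j\omega_0)$, so compactness of the unit sphere gives (11) for large $t$. Hence (10) holds for large $R_a,R_b$, and by strictness it persists on a narrow range around $\omega_0$.

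For $S=s/(s+1)$ and $d=\chi$, we have $\operatorname{Re}S=|S|^2$ on the imaginary axis. Every $\rho>|S(j\omega_0)|^2$ is therefore accepted on some such range, and the violation $|S(j\omega_0)|/\rho$ can be made arbitrarily large by taking $\omega_0$ small. Multiplying $x$, $y$ and $d$ by $(s+1)^m$ gives the same conclusion for every $m$.

**Example 2 (no condition is necessary, for any $d$).** Take the plant $b_2/(s^2+s)$ with $b_2\in[1,7]$. Let $x=y=1$ and $\rho=4$, and let $\Omega$ be any low, middle or high range containing $2$.

Every $\chi=s^2+s+b_2$ is Hurwitz, and

$$
|\chi(j\omega)|^2=(\omega^2-b_2+\tfrac12)^2+b_2-\tfrac14 .
$$

At all frequencies, therefore, $|T|^2\le b_2^2/(b_2-\tfrac14)\le b_2+1\le8$ and $|S|\le1+\sqrt8<4$. All three specifications hold with a margin.

Now apply Lemma 1 with the complex value $\delta_{b2}=-2j/3$. It gives $b_2=4-2j$ and $\chi(2j)=0$. At $w=v(2j)$, the stability LMI would imply $0=W(w)<0$. Either pair (10) would imply $0\le W(w)<0$, by (9) and the average of the two inequalities (11). So each of the three conditions is infeasible for every central polynomial.

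**Example 3 (no other LMI in the controller coefficients is exact).** This is an instance of a classical nonconvexity [3]; see [16] for a general study of such obstructions. Take the plant $1/s^2$ and $m=1$, so that $\chi=s^3+x_1s^2+y_0s+y_1$.

The controllers $(x_1,y_0,y_1)=(2,2,3)$ and $(6,6,29)$ are stabilizing, because their coefficients are positive and $x_1y_0>y_1$. For large $\rho$, both meet the bounds on $S$ and $T$. Their midpoint $(4,4,16)$ gives $\chi=(s+4)(s^2+4)$, and both $S$ and $T$ then have a pole at $2j$. When $2\in\Omega$, each specification thus defines a nonconvex set of controllers. No LMI that is jointly affine in the controller coefficients and auxiliary variables describes such a set.

**Remark 4.** The numerical example in [1] uses two middle ranges, so its bounds do not follow from Theorem 2. Its first controller, $(20.0270s^2+18.3422s+18.4318)/(s^2+0.8213s)$, nevertheless meets them. For $0<\omega\le0.1$, every plant of that example has $|b/a|\ge0.9$, and $|y/x|\ge180$, so $|S|<0.01$. For $\omega\ge50$, we have $|b/a|\le1.002/\omega$ and $|y/x|\le20.03$, so $|T|<0.68$. Both values are below $-3$ dB.

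## VI. Conclusion

The equivalences claimed in [1] do not hold. Sufficiency holds for robust stability, and for robust performance on low and high frequency ranges. It follows by evaluating (8) at a root of the closed-loop polynomial, or at the real and imaginary parts of a rotated frequency vector. On a middle range the original pair of LMIs can accept a controller that violates the bound, and the single LMI (12) restores the guarantee. Its conservatism for plants with uncertainty has not been quantified here and is a natural subject for further work.

## References

[1] J. Ma, H. Zhu, X. Li, W. Wang, C. W. de Silva, and T. H. Lee, "Robust fixed-order controller design for uncertain systems with generalized common Lyapunov strictly positive realness characterization," arXiv:2006.03462, 2020.

[2] J. Ma, H. Zhu, M. Tomizuka, and T. H. Lee, "On robust stability and performance with a fixed-order controller design for uncertain systems," arXiv:1912.03614, 2019.

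[3] J. Ackermann, *Robust Control: The Parameter Space Approach*, 2nd ed. Springer, 2002.

[4] D. Henrion, M. Šebek, and V. Kučera, "Positive polynomials and robust stabilization with fixed-order controllers," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[5] H. Khatibi, A. Karimi, and R. Longchamp, "Fixed-order controller design for systems with polytopic uncertainty using LMIs," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] H. Khatibi and A. Karimi, "$H_\infty$ controller design using an alternative to Youla parameterization," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[7] R. N. Shorten and K. S. Narendra, "On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form," *IEEE Trans. Autom. Control*, vol. 48, pp. 618–621, 2003.

[8] C. King and M. Nathanson, "On the existence of a common quadratic Lyapunov function for a rank one difference," arXiv:math/0403467, 2004.

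[9] T. Xu, G. Dou, X. Ji, Z. Xiong, L. Wang, and W. Yu, "On robust strictly positive real synthesis for high-order interval polynomials," arXiv:2611.27665, 2026.

[10] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Autom. Control*, vol. 50, pp. 41–59, 2005.

[11] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, 1998.

[12] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Syst. Control Lett.*, vol. 8, 1987.

[13] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

[14] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[15] D. Henrion, "LMI optimization for fixed-order $H_\infty$ controller design," in *Proc. 42nd IEEE Conf. Decision and Control*, 2003.

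[16] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.
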